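# ON THE EXACT ACCURACY OF LOCAL TANGENT SPACE ESTIMATION UNDER NOISE OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that points of a $k$-dimensional $C^s$ submanifold of $\mathbb{R}^d$, $s\ge2$, are observed with independent additive noise. The noise has mean zero, known covariance $\tau^2I$ and a $q$th moment of order $\tau^q$, $q\ge2$, but its law is otherwise unknown. The sampling density is bounded above and below and is $\alpha$-Hölder, $0\le\alpha\le1$. For every sample size and every small $\tau$, we determine up to constants the minimax error, in probability, of estimating the tangent space at a given point from the data in a fixed neighborhood. Weighted local principal component analysis (PCA) attains it for $s=2$, and a corrected polynomial fit attains it for all $s$. Part of the error cannot be removed by any amount of local data.

## 1. *Introduction*

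Local PCA estimates a tangent space by the leading eigenvectors of the covariance matrix of nearby observations. Oue (1996) studied it in the model $X=Y+\varepsilon$, where $Y$ lies on a $C^3$ submanifold and $\varepsilon$ is independent of $Y$, with mean zero and covariance $\tau^2I$. His main result bounds the leading error of the population eigenvectors by a multiple of the curvature times the diameter of the neighborhood. In that analysis the neighborhood is selected through the unobserved $Y$, so that noise only shifts the eigenvalues. When the selection is made through $X$, noise also turns the eigenvectors.

Later bounds for local PCA are due to Singer and Wu (2012), Kaslovsky and Meyer (2014), and Lim, Oberhauser and Nanda (2021). The closest minimax result is that of Aamari and Levrard (2019), who consider $N$ observations from a $C^s$ manifold with normal noise vectors of length at most $\tau$. They obtain the error $\max(h^{s-1},\tau/h)$ with $h\asymp(\log N/N)^{1/k}$. This expression is at least $\tau^{(s-1)/s}$ for every $h$, and it does not match their lower bound when $\tau$ is much larger than $h^s$. Their noise may depend on $Y$, so neither their model nor Oue's contains the other.

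Further results use more information about the noise. Puchkin and Spokoiny (2022) take it bounded and nearly normal to the manifold, and Aizenbud and Sober (2025) sample uniformly from a tube. Chen, Li and Yao (2026) obtain a tangent bias $O(\tau^2)$ for Gaussian noise and uniform sampling. Capitao-Miniconi, Gassiat and Lehéricy (2023) allow an unknown noise law with two independent blocks of coordinates, and estimate the support at logarithmic rates.

In this paper we determine the best accuracy that a local method can have in Oue's model when $\tau$ is small and known. Let the manifold be $C^s$, $s\ge2$. Let the density be $\alpha$-Hölder, $0\le\alpha\le1$, and bounded above and below. Let $E|\varepsilon|^q=O(\tau^q)$, $q\ge2$, and put $r=\min(q,3)$. Under the precise conditions of Section 2.1, the minimax error is of order

$$
\rho(N,\tau)=N^{-\frac{s-1}{k}}+\Big(\frac{\tau^2}{N}\Big)^{\frac{s-1}{2s+k}}+\tau^{\frac{r(s-1)}{s-1+r-\alpha}}. \tag{1}
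$$

There are no logarithmic factors. The last exponent always exceeds $(s-1)/s$. For $s=3$, $q=2$, the last term is $\tau$ for bounded densities and $\tau^{4/3}$ for Lipschitz densities. A third moment improves these to $\tau^{6/5}$ and $\tau^{3/2}$, and further moments give no improvement.

The main difficulty is the lower bound for the last term. Because the noise is independent of $Y$, one noise law must conceal a deformation of the manifold at all points simultaneously. Independence often leads to identifiability in errors-in-variables problems (Reiersøl 1950; Schennach and Hu 2013). We construct pairs of models, with different tangent spaces, whose observations in the neighborhood have exactly the same law.

## 2. *Covariance Matrix of Noisy Local Data*

We place the point of interest at the origin. The open ball with center $x$ and radius $\varrho$ is $B(x,\varrho)$. The orthogonal projection on a subspace $T$ is $\Pi_T$, and $\angle(T,T')=\|\Pi_T-\Pi_{T'}\|$. The $C^s$ norm controls the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. The letter $\beta$ denotes a multi-index. The positive constants $c,C$, and those in $O(\cdot)$, depend only on the fixed parameters of the model.

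### 2.1 Submanifolds and Noise

Fix $1\le k<d$, $s\ge2$, $q\ge2$, $\alpha\in[0,1]$ and $L\ge1$. The observations $X_i=Y_i+\varepsilon_i$, $i=1,\dots,N$, are iid, with $Y_i\sim P$ independent of $\varepsilon_i\sim\nu$. The *model* consists of the pairs $(P,\nu)$ with the following properties.

1. There are a $k$-dimensional subspace $\mathcal W$, a map $g:\mathcal W\to\mathcal W^\perp$ and a measurable function $f:\mathcal W\to[1/L,L]$ with
$$g(0)=0,\qquad\|g\|_{C^s}\le L,\qquad|f(t)-f(t')|\le L|t-t'|^\alpha,$$
such that $P$ coincides on $B(0,2)$ with the image of $f(t)\,dt$ under $\varphi(t)=t+g(t)$.
2. $P(B(x,\varrho))\le L\varrho^k$ for all $x$ and $\varrho$.
3. $E\varepsilon=0$, $\mathrm{Cov}(\varepsilon)=\tau^2I$ and $E|\varepsilon|^q\le(L\tau)^q$.

We write $M=\varphi(\mathcal W)$. The target is the tangent space $T_0=\varphi'(0)\mathcal W$. An estimator may depend on $\tau$ and on the fixed parameters. It is called *local* if it is a function of the censored sample, in which every $X_i\notin B(0,1)$ is replaced by a dummy symbol.

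**Theorem.** *There are positive constants $c,\tau_0,L_0$ depending on $(d,k,s,q,\alpha)$, and a constant $C$ depending also on $L$, such that the following hold for all $N\ge1$ and $0\le\tau\le\tau_0$.*

*(i) There is a local estimator $\hat T$ with*
$$\Pr\{\angle(\hat T,T_0)>C\rho(N,\tau)\}\le1/4$$
*throughout the model. For $s=2$, weighted local PCA is such an estimator.*

*(ii) Let $L\ge L_0$. For every local estimator $\hat T$, some member of the model has*
$$\Pr\{\angle(\hat T,T_0)>c\rho(N,\tau)\}\ge3/8. \tag{2}$$
*If $\tau>0$, there are two members whose censored observations have the same law and whose tangent spaces form an angle of at least $c\tau^{r(s-1)/(s-1+r-\alpha)}$.*

*(iii) Let $L\ge L_0$, and suppose that $\tau=0$ or $N\le\exp(\tau^{-c})$. Then the assertion (2) holds for every estimator, local or not.*

Part (i) is proved in Sections 2.2 and 3, and parts (ii) and (iii) in Section 4.

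### 2.2 Eigensystem of the Weighted Covariance Matrix

For a radius $h$, put $u=\tau/h$ and $\eta=(Nh^k)^{-1/2}$. We assume that $h$, $u$ and $\eta$ are below a sufficiently small constant. For a smooth function $\psi$ vanishing outside the unit ball, define

$$
A(\psi)=\frac1{Nh^k}\sum_{i=1}^N\psi(X_i/h),\qquad J_\psi(z)=h^{-k}\int\psi(z+y/h)\,dP(y).
$$

Then $EA(\psi)=EJ_\psi(\varepsilon/h)$.

Write $x=v+w$ with $v\in T_0$ and $w\in T_0^\perp$. Call $\psi$ *odd* if $\psi(-v+w)=-\psi(v+w)$. With $\|\cdot\|$ denoting the $C^4$ norm, set

$$
\omega(\psi)=h^\alpha\|\psi\|+\inf\|\psi-\tilde\psi\|,\qquad m(\psi)=\sup_{y\in M\cap B(0,h)}|\psi(y/h)|,
$$

where the infimum is over odd smooth $\tilde\psi$ vanishing outside the unit ball. We first show that

$$
|\partial^\beta J_\psi(z)|\le C\omega(\psi)(1+|z|)^2,\qquad|\beta|\le3. \tag{3}
$$

Property 2 gives $|\partial^\beta J_\psi|\le C\|\psi\|$ for every $\psi$. It therefore suffices to treat odd $\psi$, and points $z$ with $h(1+|z|)<2$. For such $z$,

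$$
\partial^\beta J_\psi(z)=\int_{\mathcal W}f(ht)\,\partial^\beta\psi\big(z+\varphi(ht)/h\big)\,dt .
$$

Compare this with $f(0)\int\partial^\beta\psi(z+\varphi'(0)t)\,dt$. The latter is zero, because an odd function integrates to zero over every translate of $T_0$. Both integrands vanish unless $|t+\Pi_{\mathcal W}z|\le1$. On that set,

$$
|f(ht)-f(0)|\le Lh^\alpha(1+|z|),\qquad|\varphi(ht)/h-\varphi'(0)t|\le Ch(1+|z|)^2 .
$$

This proves (3).

By (3), $J_\psi$ differs from its quadratic Taylor polynomial at $0$ by at most
$$C\omega(\psi)\min(|z|^2,|z|^3)\le C\omega(\psi)|z|^r.$$
Property 3 now yields

$$
EA(\psi)=J_\psi(0)+\tfrac12u^2J_{\Delta\psi}(0)+O\big(u^r\omega(\psi)\big), \tag{4}
$$

where $\Delta$ is the Laplacian. Next,

$$
|\psi(X/h)-\psi(Y/h)|\le C\|\psi\|\,\frac{|\varepsilon|}h\big(1_{\{|Y|<h\}}+1_{\{|Y+\varepsilon|<h\}}\big).
$$

Conditioning on $\varepsilon$ and using property 2, we see that the right side has second moment at most $C\|\psi\|^2u^2h^k$. Hence

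$$
\{\mathrm{Var}\,A(\psi)\}^{1/2}\le C\eta\big(m(\psi)+u\|\psi\|\big). \tag{5}
$$

Fix a smooth radial function $K$, $0\le K\le1$, equal to one on $B(0,1/2)$ and zero outside $B(0,1)$. *Weighted local PCA* returns the span $\hat T_1$ of the first $k$ eigenvectors of

$$
\hat\Sigma=\frac{A(Kxx^\top)}{A(K)}-\frac{A(Kx)A(Kx)^\top}{A(K)^2}.
$$

By Chebyshev's inequality, with probability at least $0.9$ all the averages in this formula are within a constant multiple of the bound (5) from their means. We work on that event, in orthonormal coordinates adapted to $(v,w)$.

Each $A(\psi)$ equals $J_\psi(0)+O(u^2+\eta)$. The measure $\psi\mapsto J_{K\psi}(0)$ has bounded mass. It dominates a constant times the image of Lebesgue measure on a fixed small ball under
$$t\mapsto\varphi(ht)/h=\varphi'(0)t+O(h).$$
Also, $|w|\le Ch$ on its support. It follows that $A(K)\ge c$, that the tangent block of $\hat\Sigma$ is at least $cI$, and that the normal block is $O(h^2+u^2+\eta)$.

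Consider the off-diagonal block. Since $K$ is radial, the functions $Kw_j$, $Kv_iw_j$ and their Laplacians vanish on $T_0$, so that $m=O(h)$ for each of them. The functions $Kv_i$, $Kv_iw_j$ and their Laplacians are odd. Thus (3), (4) and (5) give

$$
A(Kv_iw_j)=O(h+u^rh^\alpha+u\eta),\quad A(Kv_i)=O(h^\alpha+\eta),\quad A(Kw_j)=O(h+u^r+u\eta).
$$

The off-diagonal block is therefore $O(h+u^rh^\alpha+u\eta)$. The spectra of the two diagonal blocks are separated by a constant. By the theorem of Davis and Kahan (1970), the leading eigenspace then makes an angle with $T_0$ of at most a constant times the norm of the off-diagonal block. So, with probability at least $0.9$,

$$
\angle(\hat T_1,T_0)\le C\Big\{h+\Big(\frac\tau h\Big)^rh^\alpha+\frac{\tau}{h\sqrt{Nh^k}}\Big\}. \tag{6}
$$

The first term corresponds to Oue's curvature bound. The second is the cost of selecting the neighborhood through noisy points, and the third is the sampling error due to the noise.

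From now on we take

$$
h=C_0\max\Big\{N^{-1/k},\ (\tau^2/N)^{1/(2s+k)},\ \tau^{r/(s-1+r-\alpha)}\Big\} \tag{7}
$$

with $C_0$ large. Since $\alpha\le s-1$, both $u$ and $\eta$ are as small as required. Moreover,

$$
u^rh^\alpha\le h^{s-1},\qquad u\eta\le h^{s-1},\qquad h^{s-1}\asymp\rho(N,\tau). \tag{8}
$$

If $h$ is not small, part (i) is trivial because angles are at most one. Otherwise (6) gives $\angle(\hat T_1,T_0)\le Ch$, which proves (i) for $s=2$.

## 3. *Higher-order Approximation of the Tangent Space*

For general $s$ we fit a polynomial over the PCA plane, as in Cazals and Pouget (2005). We correct its normal equations for the known covariance of the noise. Corrections using only low moments are due to Carroll and Hall (2004), and Delaigle, Fan and Carroll (2009) correct the normal equations of local polynomials for a known noise law.

Compute $T=\hat T_1$ from half of the sample, and condition on an outcome with $\angle(T,T_0)\le Ch$. Let $A$ now refer to the other half, which changes only constants. Put

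$$
S(\psi)=A\big(\psi-\tfrac12u^2\Delta\psi\big).
$$

In (4) the terms of order $u^2$ cancel, leaving $-\frac14u^4J_{\Delta^2\psi}(0)$. Hence, for $\psi$ of bounded $C^8$ norm, (3), (4) and (5) give

$$
\begin{aligned}
ES(\psi)&=J_\psi(0)+O\big(u^r\{\omega(\psi)+\omega(\Delta\psi)+\omega(\Delta^2\psi)\}\big),\\
\{\mathrm{Var}\,S(\psi)\}^{1/2}&\le C\eta\,(m(\psi)+u).
\end{aligned} \tag{9}
$$

Let $U(x)$ be the vector of monomials of degree less than $s$ in orthonormal coordinates of $\Pi_Tx$. Let $W(x)$ be the vector of orthonormal coordinates of $\Pi_{T^\perp}x$. Define

$$
\Gamma=S(KUU^\top),\qquad\hat\Theta=\Gamma^{-1}S(KUW^\top).
$$

The rows of $\hat\Theta$ belonging to the linear monomials define a linear map from $T$ to $T^\perp$. Our estimator $\hat T$ is the graph of this map, with an arbitrary value if $\Gamma$ is singular. It uses only observations in $B(0,h)$.

By the inverse function theorem, in a ball of fixed radius $M$ is the graph over $T$ of a map $\gamma$ with bounded $C^s$ norm. We have $\gamma(0)=0$ and $\gamma'(0)=O(h)$, and the graph of $\gamma'(0)$ is $T_0$. Let $\Theta^\top U$ be the Taylor polynomial of $x\mapsto\gamma(h\Pi_Tx)/h$, and put $R=W-\Theta^\top U$. Then $\Theta=O(h)$, the entries of $KUR^\top$ have $m=O(h^{s-1})$, and

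$$
\hat\Theta-\Theta=\Gamma^{-1}S(KUR^\top). \tag{10}
$$

A rotation within $O(h)$ of the identity carries $T_0$ to $T$. Consequently, the following functions are within $O(h)$, in $C^8$ norm, of odd functions:

1. the entries of $KUU^\top$ that pair a monomial of odd degree with one of even degree;
2. the entries of $KUR^\top$ in rows of odd degree.

For these functions, the sum in braces in (9) is $O(h^\alpha)$.

Apply Chebyshev's inequality to all entries of $\Gamma$ and $S(KUR^\top)$. With probability at least $0.9$, the following bounds hold.

First, $\Gamma=J_{KUU^\top}(0)+O(u^r+\eta)$. The domination of measures used in Section 2.2 gives $J_{KUU^\top}(0)\ge cI$, so $\Gamma\ge cI$ with a smaller $c$.

Second, write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1$ consists of the entries pairing odd with even degrees. By (3) and (9), $\Gamma_1=O(h^\alpha+\eta)$. Since $\Gamma_0\ge cI$ and
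$$\Gamma^{-1}=\Gamma_0^{-1}-\Gamma^{-1}\Gamma_1\Gamma_0^{-1},$$
the corresponding entries of $\Gamma^{-1}$ are also $O(h^\alpha+\eta)$.

Third, the rows of $S(KUR^\top)$ of odd degree are $O(h^{s-1}+u^rh^\alpha+u\eta)$, and those of even degree are $O(h^{s-1}+u^r+u\eta)$.

Substituting in the linear rows of (10) and using (8), we obtain

$$
\angle(\hat T,T_0)\le C\big\{h^{s-1}+u^rh^\alpha+u\eta+(h^\alpha+\eta)(h^{s-1}+u^r+u\eta)\big\}\le Ch^{s-1}.
$$

The two halves of the sample fail with total probability at most $0.2$. This completes the proof of (i).

## 4. *Limits of Local Estimation*

In this section the constants do not depend on $L$. The examples belong to the model once $L\ge L_0$. We take $\mathcal W=\mathbb{R}^k\times\{0\}$, and $e_1,\dots,e_d$ is the canonical basis.

We use the two-point argument (Tsybakov 2009, Chapter 2). Suppose that two members of the model have tangent spaces at an angle greater than $2\varrho$, and that the laws of the available data are within $1/4$ in total variation. Then every estimator has error greater than $\varrho$ with probability at least $3/8$ under one of them. It suffices to find such a pair for each term of (1).

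The first two terms follow from the standard construction. Take $\nu=N(0,\tau^2I)$, and let $t$ be uniform on $[-5,5]^k$. Put $g_\pm(t)=\pm\delta^s\psi(t/\delta)e_d$, where $\psi$ is smooth and supported in the unit ball, with $\psi(0)=0$ and $\partial_1\psi(0)=1$. The angle is of order $\delta^{s-1}$.

By coupling, the total variation between the full samples is at most $CN\delta^k$. For $\tau>0$, convexity bounds their Kullback–Leibler divergence by $CN\delta^{2s+k}/\tau^2$. We take $\delta$ to be a small multiple of $N^{-1/k}$ or of $(\tau^2/N)^{1/(2s+k)}$, using Pinsker's inequality in the second case. The rest of the section concerns the third term.

### 4.1 Graphs Obtained by Convolution

Let $\tau>0$ be small, and put

$$
\delta=\tau^{r/(s-1+r-\alpha)},\qquad\lambda=\delta^\alpha/2,\qquad a=c_1\delta(\tau/\delta)^r,
$$

where the small constant $c_1$ will be fixed in Section 4.2. Then $\tau\le\delta\le1$, $a\le c_1\tau$ and $a\lambda=c_1\delta^s/2$.

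We shall choose functions $F$ and $G$ on $\mathbb{R}$ such that

$$
\begin{gathered}
|F-1|\le\lambda,\qquad|F'|\le C\lambda,\\
G(0)=0,\qquad|G'(0)|\ge c\lambda,\qquad|G^{(j)}|\le C\lambda\quad(0\le j\le\lceil s\rceil).
\end{gathered} \tag{11}
$$

Let $\mu_0$ be the measure $F(t_1/\delta)\,dt$ on $\mathcal W$, and let $\mu_\pm$ be its images under

$$
t\mapsto t\pm aG(t_1/\delta)e_d .
$$

By (11), these graphs have bounded $C^s$ norm, and the density has bounded $\alpha$-Hölder constant. Their tangent spaces at the origin form an angle of order $\delta^{s-1}$, which is the third term of (1).

The additional property we need is that, for every $n\ge1$, there is a convolution operator $\Lambda_n$ in the first variable with

$$
(FG^n)(t_1/\delta)=\Lambda_n\big[F(t_1/\delta)\big]. \tag{12}
$$

*The case $q\ge3$.* Put $p=1-\lambda/2$, and let $F$ solve

$$
F''=2pF-2F^3,\qquad F(0)=\sqrt p,\qquad F'(0)=\lambda/2 .
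$$

This is a translate of Jacobi's elliptic function $\mathrm{dn}$. It satisfies $F'^2=(1-F^2)(F^2-1+\lambda)$, so that $1-\lambda\le F^2\le1$. Take $G=F^2-p$. Then $F'$ and $F''=-2FG$ are $O(\lambda)$, and repeated differentiation gives (11).

Direct calculation gives the classical reduction formula

$$
(F^l)''=-l(l+1)F^{l+2}+2pl^2F^l-(1-\lambda)l(l-1)F^{l-2}.
$$

It follows that $F^{2j+1}=P_j(\partial^2)F$, where $P_0=1$, $P_{-1}=0$ and, with $l=2j+1$,

$$
P_{j+1}(z)=\frac{(2pl^2-z)P_j(z)-(1-\lambda)l(l-1)P_{j-1}(z)}{l(l+1)} .
$$

Write $|P|$ for the polynomial whose coefficients are the absolute values of those of $P$. By induction, $|P_j|(H)\le(3+H)^j$ for $H\ge0$. The binomial formula then gives $FG^n=Q_n(\partial^2)F$, with

$$
|Q_n|(H)\le(4+H)^n,\qquad Q_1(z)=-z/2. \tag{13}
$$

Thus (12) holds with $\Lambda_n=Q_n(\delta^2\partial_1^2)$. We set

$$
\mathcal A_\pm=I+\sum_{n\ge1}\frac{(\mp a)^n}{n!}\Lambda_n\partial_d^n. \tag{14}
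$$

*The case $2\le q<3$.* Fix an even integer $l\ge s+3$, and consider the periodic Bernoulli function

$$
b(t)=\sum_{j\ne0}(2\pi ij)^{-l}e^{2\pi ijt}.
$$

It is even, of class $C^{l-2}$, and polynomial between consecutive integers. Also $|b|\le1$ and $b''(0)\ne0$. Take $F=1+\lambda b$ and $G=F'/F$, so that (11) holds. The logarithmic derivative is the usual first-order form of measurement error bias (Chesher 1991). For $n=1$, (12) holds with $\Lambda_1=\delta\partial_1$.

For $n\ge2$, put $F_n=FG^n=(F')^n/F^{n-1}$. The two polynomial pieces of $F$ that meet at $0$ differ by a multiple of $t^{l-1}$, and both have derivative zero at $0$. The corresponding pieces of $F_n$ therefore differ by $O(|t|^{l-1})$, so $F_n\in C^{l-2}$. Its one-sided derivatives up to order $l$ are bounded by $(C\lambda)^n$. Hence $F_n^{(l)}$ is a measure with total variation at most $(C\lambda)^n$ on each period.

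Let $k_n$ be the restriction to $[0,1)$ of the measure

$$
\Big(\int_0^1F_n\Big)dt+\lambda^{-1}F_n^{(l)} .
$$

Comparison of Fourier coefficients shows that $F*k_n=F_n$. So (12) holds when $\Lambda_n$ is convolution with the image of $k_n$ under $t\mapsto\delta te_1$. This measure has total variation at most $C^n$.

Here the term $n=1$ of (14) would change the covariance of the noise, and we compensate for it. Put
$$\nabla_j\psi(x)=\psi(x+\delta e_j/2)-\psi(x-\delta e_j/2),$$
and set

$$
\mathcal A_\pm=I\mp a\big(\delta\,\partial_1\partial_d-\delta^{-1}\nabla_1\nabla_d\big)+\sum_{n\ge2}\frac{(\mp a)^n}{n!}\Lambda_n\partial_d^n. \tag{15}
$$

By periodicity, $\mu_0*\nabla_1\psi=0$. The added term thus has no effect after convolution with $\mu_0$.

In both (14) and (15), every term of $\mathcal A_\pm-I$ annihilates constants. Every term of $\mathcal A_+-\mathcal A_-$ annihilates polynomials of degree at most two, the parenthesis in (15) being counted as one term.

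### 4.2 Construction of the Noise Laws

We need a density that dominates its own derivatives. Choose a real even function $\chi$ whose Fourier transform is compactly supported, equals one near the closed unit ball, and has derivatives bounded by $C^{|\beta|+1}(\beta!)^{3/2}$. Such cutoff functions exist (Hörmander 1990, Chapter 1). Integration by parts shows that $\chi$ and its gradient are $O(\exp(-c|x|^{2/3}))$.

Put $w_*(x)=\exp(-|x|^{1/2})$. Let $\nu_*$ be the probability density proportional to $w_**\chi(c\,\cdot)^2$, with $c$ so small that its Fourier transform is supported in the unit ball. The inequality $w_*(x-y)\le w_*(x)/w_*(y)$ shows that $\nu_*\asymp w_*$.

Let $\tilde\chi$ be a dilate of $\chi$ whose Fourier transform equals one on the support of that of $\chi$. On $\nu_*$, $\chi$ and their derivatives, $\partial_j$ acts as convolution with $\partial_j\tilde\chi$. Moreover $w_**|\partial_j\tilde\chi|\le Cw_*$. Therefore the rescaled functions $\nu_0=\tau^{-d}\nu_*(\cdot/\tau)$ and $\chi_\tau=\tau^{-d}\chi(\cdot/\tau)$ satisfy, for all $\beta$,

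$$
|\partial^\beta\nu_0|\le(C_1/\tau)^{|\beta|}\nu_0,\qquad|\partial^\beta\chi_\tau|\le C(C_1/\tau)^{|\beta|}\nu_0,\qquad\chi_\tau*\nu_0=\nu_0 . \tag{16}
$$

Write $\mathcal A_\pm-I=\sum_\beta D^\pm_\beta*\partial^\beta$, where the $D_\beta^\pm$ are signed measures supported in $\{|z|\le\delta\}$. Define

$$
D=\sum_\beta(C_1/\tau)^{|\beta|}\big(|D_\beta^+|+|D_\beta^-|\big).
$$

We claim that, for $c_1$ small enough,

$$
\int(1+|z|/\tau)^q\,dD(z)\le1/8. \tag{17}
$$

For $q\ge3$, $D$ is concentrated at the origin. By (13), its mass is at most

$$
2\Big[\exp\Big\{\frac{C_1a}{\tau}\Big(4+\frac{C_1^2\delta^2}{\tau^2}\Big)\Big\}-1\Big].
$$

This is $O(c_1)$, since $a\delta^2=c_1\tau^3$. For $q<3$, the integral in (17) is at most

$$
C\Big\{\frac{a\delta}{\tau^2}+\Big(\frac a\delta+\frac{a^2}{\tau^2}\Big)\Big(\frac\delta\tau\Big)^q\Big\}
=C\big\{c_1+(c_1+c_1^2)(\tau/\delta)^{q-2}\big\}=O(c_1).
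$$

This proves (17).

Let $V$ be the probability measure proportional to $\sum_{j\ge0}(2D)^{*j}$, and put $\nu=\nu_0*V$. Then $D*\nu\le\nu/2$ and $\nu\ge\frac34\nu_0$, and the two derivative bounds in (16) hold with $\nu$ in place of $\nu_0$.

The weights $(1+|z|/\tau)^q$ and $\exp\{(|z|/\delta)^{1/2}\}$ are submultiplicative. Their integrals against $2D$ are at most $1/4$ and $e/4$, respectively. Consequently,

$$
\int|x|^q\nu(x)\,dx\le C\tau^q,\qquad\nu(x)\le C\tau^{-d}\exp\{-(|x|/\delta)^{1/2}\}. \tag{18}
$$

Let $\mathcal E$ be the space of smooth functions $\psi$ for which $|\partial^\beta\psi|\le C_\psi(C_1/\tau)^{|\beta|}\nu$ for all $\beta$. It contains $\nu$ and $\chi_\tau$. On $\mathcal E$ the series (14) and (15) converge absolutely, and

$$
|\partial^\beta(\mathcal A_\pm-I)\psi|\le C_\psi(C_1/\tau)^{|\beta|}D*\nu\le\tfrac12C_\psi(C_1/\tau)^{|\beta|}\nu. \tag{19}
$$

So $\mathcal A_+$ and $\mathcal A_-$ are commuting operators on $\mathcal E$. For $\psi\in\mathcal E$, Taylor's series in the last variable and (12) give

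$$
\begin{aligned}
(\mu_\pm*\psi)(x)&=\sum_{n\ge0}\frac{(\mp a)^n}{n!}\int(FG^n)(t_1/\delta)\,\partial_d^n\psi(x-t)\,dt\\
&=(\mu_0*\mathcal A_\pm\psi)(x).
\end{aligned} \tag{20}
$$

Now define $\nu_\pm=\mathcal A_\mp\nu$. By (19), $\nu/2\le\nu_\pm\le3\nu/2$. By the last paragraph of Section 4.1, $\nu_+$ and $\nu_-$ are probability densities with the same moments up to order two. Finally, (20) gives

$$
\mu_+*\nu_+=\mu_0*\mathcal A_+\mathcal A_-\nu=\mu_-*\nu_- . \tag{21}
$$

The two graphs are thus indistinguishable after noise is added. It remains to make the measures finite and the covariance isotropic.

### 4.3 Reduction to the Model

Call a quantity *negligible* if it is $O(\exp(-\tau^{-c}))$ for some $c>0$. Since $\delta$ is a positive power of $\tau$, (18) shows that the tails of $\nu$ beyond a fixed distance are negligible, even after multiplication by powers of $|x|$ and $1/\tau$. Let $\bar\mu_0$ and $\bar\mu_\pm$ be the parts of $\mu_0$ and $\mu_\pm$ lying over $[-5,5]^k$. They have the same finite mass.

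*Local estimators.* We remove the truncation error exactly, by means of a distant piece of manifold. Put $z=10e_d$. Let $\kappa$ be $k$-dimensional Lebesgue measure on $z+[0,6]^k\times\{0\}$, and let $P_\pm$ be the normalization of $\bar\mu_\pm+\kappa$. These laws have properties 1 and 2. Put

$$
\Phi=(\bar\mu_++\kappa)*\nu_+-(\bar\mu_-+\kappa)*\nu_- .
$$

By (18), (19) and (21), $\Phi$ and its derivatives up to order $k$ are uniformly negligible on $B(0,3)$.

Take a smooth function $\zeta$ that equals one on $B(0,2)$ and is supported in $B(0,3)$, and define

$$
\ell(x)=\big(\partial_1\cdots\partial_k(\zeta\Phi)\big)(x+z).
$$

This function is negligible and is supported in $B(-z,3)$. Integration over the cube expresses $\kappa*\ell$ as an alternating sum of $2^k$ translates of $\zeta\Phi$. Only the untranslated term meets $B(0,2)$, so $\kappa*\ell=\Phi$ there.

Let $\ell'$ be the quadratic polynomial on $B(z,3)$, extended by zero, for which $\ell+\ell'$ has vanishing moments up to order two. It is also negligible. Let $\pi$ be $\tau^q$ times the indicator of $B(z,3)\cup B(-z,3)$. For small $\tau$, the functions

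$$
\nu_++\pi\qquad\text{and}\qquad\nu_-+\ell+\ell'+\pi
$$

are nonnegative. They have the same moments up to order two, and their $q$th absolute moments are $O(\tau^q)$. Let $\nu'_\pm$ be their normalizations.

The convolutions of $\bar\mu_\pm$ with $\ell$, $\ell'$ and $\pi$ vanish on $B(0,2)$, and so does $\kappa*\ell'$. The term $\kappa*\pi$ is common to the two hypotheses. Hence

$$
P_+*\nu_+'=P_-*\nu_-'\quad\text{on }B(0,2). \tag{22}
$$

To obtain property 3, carry out the whole construction with $c_2\tau$ in place of $\tau$. This changes $\delta$ by a constant factor. For small $c_2$, the common mean $\bar x$ and covariance $\Sigma$ of $\nu'_\pm$ satisfy $|\bar x|\le\tau$ and $\Sigma\le\tau^2I$. Add to both noises the independent vector

$$
-\bar x+(\tau^2I-\Sigma)^{1/2}\xi, \tag{23}
$$

where $\xi$ has independent symmetric signs as coordinates. The resulting noise laws have property 3. The vector (23) has length less than one, so the equality (22) persists on $B(0,1)$. The censored observations therefore have the same law, which proves (ii).

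*Arbitrary estimators.* This time we compensate for the truncation by changing $P$ outside $B(0,2)$. By (20),

$$
\Psi_\pm:=\bar\mu_0*\mathcal A_\pm\chi_\tau-\bar\mu_\pm*\chi_\tau
=(\mu_\pm-\bar\mu_\pm)*\chi_\tau-(\mu_0-\bar\mu_0)*\mathcal A_\pm\chi_\tau .
$$

We have $|\chi_\tau|+|\mathcal A_\pm\chi_\tau|\le C\nu$. The graphs lie within $C\tau$ of $\mathcal W$, and $\log\nu$ has Lipschitz constant at most $C/\tau$. It follows that

$$
|\Psi_\pm|\le C_2\min\{\bar\mu_0*\nu,\ (\mu_0-\bar\mu_0)*\nu\}.
$$

Let $\mu_1$ be the part of $\bar\mu_0$ outside $[-3,3]^k$. Use the second bound on $[-4,4]^d$ and the first elsewhere. This shows that $|\Psi_\pm|$ is at most $C_2\,\mu_1*\nu$ plus a function with negligible integral.

Since $\mathcal A_\pm\nu\ge\nu/2$, the function

$$
p_\pm=\Psi_\pm+2C_2\,\mu_1*\mathcal A_\pm\nu
$$

has a negative part with negligible integral. The integral of $|p_\pm|$ over $B(0,2)$ is negligible too. Because $\chi_\tau*\nu_\pm=\nu_\pm$,

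$$
(\bar\mu_\pm+p_\pm)*\nu_\pm=(\bar\mu_0+2C_2\,\mu_1*\nu)*\mathcal A_+\mathcal A_-\nu ,
$$

and the right side does not depend on the sign.

Let $P_\pm$ be the normalization of $\bar\mu_\pm+\max(p_\pm,0)1_{\{|x|\ge2\}}$. Property 1 holds. Property 2 holds because $|p_\pm|\le C\mu_0*\nu$, and $\mu_0*\nu$ is an average of translates of $\mu_0$.

The total variation between $P_+*\nu_+$ and $P_-*\nu_-$ is negligible. It remains so after we replace $\tau$ by $c_2\tau$ and add the vector (23), formed from the moments of $\nu_\pm$. For $N\le\exp(\tau^{-c})$, with $c$ and $\tau_0$ small, the laws of the full samples are then within $1/4$. This proves (iii) and completes the proof of the theorem.

The laws used for (ii) are carried by $k$-dimensional submanifolds, whereas those used for (iii) need not be so outside $B(0,2)$. The theorem therefore makes no claim about nonlocal estimators under global assumptions on the manifold. A question left for further work is the form of (1) for densities smoother than Lipschitz, where the symmetry argument of Section 2.2 gives no further gain.
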